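\documentclass[onecolumn,amsmath,amssymb,prb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lead}[1]{\medskip\noindent{\em #1}}
\begin{document}

\title{On the self-averaging and fluctuations of bulk resonance overlaps
in Gaussian models of one-channel scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study eigenvector overlaps in a single sample of the $N\times N$ Gaussian
$\beta$-ensemble, $\beta>0$, coupled with fixed strength to one channel. We
consider resonances in a fixed bulk energy interval whose widths lie between two
fixed positive multiples of $1/N$. Smoothly weighted sums of their diagonal
overlaps, and of their off-diagonal overlaps at distances of order $1/N$, are
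shown to be self-averaging. The fluctuations are Gaussian on the anomalous scale
$\sqrt{N\ln N}$, and for matching weights those of the two sums cancel to leading
order. The largest diagonal overlaps are of order $\sqrt N$, occur in pairs, and
obey a Fr\'echet law.
\end{abstract}
\maketitle

The eigenvectors of a non-Hermitian random matrix are in general not orthogonal.
Since the work of Chalker and Mehlig~\cite{CM} their overlaps have been studied
alongside the eigenvalues. In open quantum systems the overlaps give the excess
noise (Petermann) factors of laser modes~\cite{Schom} and enter the decay
law~\cite{SS}; see Ref.~\onlinecite{Rev} for a recent review.

The resonances of a chaotic system with one open channel are modelled by the
eigenvalues $E_n-iY_n$ of the $N\times N$ matrix
\begin{equation}
\mathcal H=\operatorname{diag}(\lambda_1,\dots,\lambda_N)-i\gamma\,vv^\dagger ,
\qquad \gamma>0,\quad |v|=1 .
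\end{equation}
The levels $\lambda_j$ of the closed system have joint density proportional to
\begin{equation}\label{gas}
\prod_{j<l}|\lambda_j-\lambda_l|^\beta\,
\exp\Big(-\frac{\beta N}{4}\sum_j\lambda_j^2\Big).
\end{equation}
The vector $(|v_j|^2)$ is independent of them and has the Dirichlet law with all
parameters $\beta/2$. For $\beta=2$ this is the Gaussian Unitary Ensemble with a
fixed channel vector, written in its eigenbasis. The value $\beta=1$ gives the
time-reversal invariant case. For general $\beta>0$ it is the tridiagonal model of
Ref.~\onlinecite{DE} with an imaginary term in the corner, studied by
Kozhan~\cite{Koz}. The mean level density tends to
$\nu(E)=(2\pi)^{-1}\sqrt{4-E^2}$. Typical widths are of order $1/N$, so we put
$y_n=NY_n$. With left and right eigenvectors normalised by
$\langle L_m|R_n\rangle=\delta_{mn}$, the overlap matrix is
$\cO_{mn}=\langle L_m|L_n\rangle\langle R_n|R_m\rangle$.

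For $\beta=2$, Fyodorov and Mehlig~\cite{FM} calculated the ensemble averages of
the diagonal and off-diagonal overlaps at given positions of the resonances.
Their diagonal formula confirmed one that had been found by a heuristic
continuation in Ref.~\onlinecite{Schom}. Fyodorov and Osman~\cite{FO} later
obtained the distribution of a single $\cO_{nn}$ for $\beta=1,2$. Its density
decays as $\cO_{nn}^{-3}$, as in the complex Ginibre ensemble~\cite{BD}.
Dubach~\cite{Dub} treated the analogous truncation of a unitary matrix.

These formulas describe one or two resonances sampled from the ensemble. As noted
in Ref.~\onlinecite{FM}, in practice one averages over energy instead, and that
paper left the fluctuations of the overlap matrix as an open problem. The law of
one overlap does not determine how accurate an energy average is. The summands
have infinite variance, and distant resonances are coupled through a kernel that
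decays only as the inverse distance. We know of no earlier limit law for such
averages.

Here we prove that both correlators are reproduced by a single sample, for every
$\beta>0$, and we find the limit law of the error. Fix compact intervals
$I\subset(-2,2)$ and $J\subset(0,\infty)$ of positive length. {\em All sums, counts
and maxima over resonances are restricted to $(E_n,y_n)\in I\times J$.} Let
$\varphi\in C^1(I\times J)$ be real. Let $\Phi$ be real, smooth and compactly
supported in the interior of $I\times\mathbb R\times J\times J$. Define
\begin{equation}
X_1=\sum_n\varphi(E_n,y_n)\,\cO_{nn},\qquad
X_2=\sum_{m\ne n}\Phi\big(E_n,N(E_m-E_n),y_n,y_m\big)\,\cO_{mn},
\end{equation}
and write $\langle\cdots\rangle$ for the ensemble average.

\lead{Theorem.} Fix $\beta>0$ and $\gamma>0$. There are functions $O_1(E,y)$,
$O_2(E,\omega,y,y')$ and $\Theta(E,y)>0$, given in Eq.~(\ref{limits}), for which
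the following holds as $N\to\infty$.

(a) The averages $\langle X_1\rangle/N$ and $\langle X_2\rangle/N$ tend to
$\int\varphi\,O_1$ and $\int\Phi\,O_2$. The random variables $X_1/N$ and $X_2/N$
tend to the same limits in probability.

(b) In distribution,
\begin{equation}\label{clt}
\frac{X_1-\langle X_1\rangle}{\sqrt{N\ln N}}\longrightarrow
\mathcal N\Big(0,\;2\int_{I\times J}\varphi^2\,\Theta\,dE\,dy\Big).
\end{equation}
If $\varphi(E,y)=\Phi(E,0,y,y)$, then
$N^{-1/2}\big(X_1+X_2-\langle X_1+X_2\rangle\big)$ is tight. Hence the centred
sums $X_1$ and $X_2$, divided by $\sqrt{N\ln N}$, converge jointly to a Gaussian
variable and its negative.

(c) Let $\Theta_*=\int_{I\times J}\Theta$ and $t>0$. The number of resonances with
$\cO_{nn}>t\sqrt N$ converges in distribution to twice a Poisson variable of mean
$\Theta_*/2t^2$. In particular,
\begin{equation}
\operatorname{Prob}\Big(\max_n\cO_{nn}\le t\sqrt N\Big)\longrightarrow
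\exp\big(-\Theta_*/2t^2\big).
\end{equation}

For $\beta=2$, the functions $O_1$ and $O_2$ are, up to scaling, the correlators
evaluated in Ref.~\onlinecite{FM}. The theorem shows that one sample reproduces
them with an error on the scale $\sqrt{\ln N/N}$. The logarithm comes from pairs
of nearly coincident resonances. Such a pair has two large and almost equal
diagonal overlaps, and two off-diagonal overlaps of the opposite sign. This
explains both the cancellation in (b) and the doubling in (c).

The function $\Theta$ is a tail coefficient. We shall see that the limiting
density of $(E_n,y_n,\cO_{nn})$, per level of the closed system, behaves as
$2\Theta(E,y)\cO_{nn}^{-3}$. For $\beta=1,2$ it can therefore be read off from
Eqs.~(17) and (6) of Ref.~\onlinecite{FO}, which give this density per resonance
at energy $E$. With $g=(\gamma+\gamma^{-1})/2\pi\nu$ one finds
$\Theta=\pi\nu^2\,\Theta_\beta(\pi\nu y)$, where
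\begin{align}
\Theta_1(u)&=\frac{u^2}{2}\int_{-1}^1(1-\lambda^2)(g+\lambda)\,
e^{-2u(g-\lambda)}\,d\lambda ,\\
\Theta_2(u)&=4u^4\int_{-1}^1\!\int_{-1}^1(\lambda-\lambda')^2(g+\lambda)(g+\lambda')\,
e^{-2u(2g-\lambda-\lambda')}\,d\lambda\,d\lambda' .
\end{align}
These evaluations are not used below.

We turn to the proof. At fixed levels the resonances are the zeros of a function
that is linear in independent random variables. We estimate the joint densities
of its values by Fourier analysis and insert them in the Kac--Rice formula. The
randomness of the levels is controlled by a local law and by convexity. The use
of the reaction matrix to study overlaps follows Refs.~\onlinecite{Schom,FO}.
Divided differences and clustering bounds for cumulants are familiar from work on
the zeros of Gaussian functions~\cite{NS}.

Put $a=\beta/2$ and $x_j=N\lambda_j$. Let $w_j$ be independent Gamma variables of
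shape $a$ and mean one, and let $W=N^{-1}\sum_jw_j$. We may take
$v_j=(w_j/NW)^{1/2}$, and then $W$ is independent of $\mathcal H$. The points
$z_n=N(E_n+iY_n)$ are the zeros, almost surely simple, of
\begin{equation}\label{F}
F(z)=\sum_jw_j\Big(\frac1{x_j-z}-\frac{i}{\gamma N}\Big).
\end{equation}
Indeed, $R_n$ has components $v_j/(x_j-\bar z_n)$, and the left eigenvector is
$R_n^T/R_n^TR_n$. We have $R_n^TR_n=\overline{F'(z_n)}/NW$, and partial fractions
give $\langle R_n|R_m\rangle=2i/[\gamma N(z_n-\bar z_m)]$. Thus
\begin{equation}\label{Q}
\cO_{mn}=W^2Q_{mn},\qquad
Q_{mn}=\frac{-4}{\gamma^2(z_n-\bar z_m)^2F'(z_n)\overline{F'(z_m)}},\qquad
Q_n:=Q_{nn}=\frac{b(z_n)}{|F'(z_n)|^2},
\end{equation}
where $b(z)=(\gamma\Ima z)^{-2}$.

Let $Z_i=X_i/W^2$. We show below that $\langle|Z_i|\rangle=O(N)$. Since
$\sqrt N(W^2-1)$ is tight, so is $(X_i-Z_i)/\sqrt N$. Moreover
$\langle Z_i\rangle=\langle W^{-2}\rangle\langle X_i\rangle=\langle X_i\rangle+O(1)$.
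It therefore suffices to prove (a) and (b) for $Z_1$ and $Z_2$.

From now on $\E$, $\Var_w$ and $\kappa$ denote expectation, variance and cumulants
over the weights $w_j$ at fixed levels. We write $\cS=NI+iJ$ and
$\varphi(z)=\varphi(\Rea z/N,\Ima z)$. Positive constants $c,C$, and those implied
by $\lesssim$ and $O(\cdot)$, do not depend on $N$ or on the levels, and $N$ is
always large.

Let $s(z)=\sum_j(x_j-z)^{-1}$, and let $m_{\rm sc}(z)=\int\nu(E)(E-z)^{-1}dE$. The
local law of Bourgade, Mody and Pain~\cite{BMP} states that for every $q\ge1$
\begin{equation}\label{local}
\big\langle\,|s(x+i\rho)-m_{\rm sc}((x+i\rho)/N)|^q\,\big\rangle\lesssim\rho^{-q},
\qquad |x|\le2N,\quad 0<\rho\le cN .
\end{equation}
Fix a large integer $A$. Let $\Lambda(x)$ be the least $\Lambda\ge2$ with three
properties:
\begin{enumerate}
\item $|s(x+i)|\le\Lambda$;
\item for every $\rho\ge1$, at most $\Lambda\rho$ levels $x_j$ lie within distance
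$\rho$ of $x$;
\item some $A$ levels within distance $\Lambda$ of $x$ have mutual distances at
least $1/\Lambda$.
\end{enumerate}

\lead{Lemma 1.} For every $A$ and $q$, we have
$\langle\Lambda(x)^q\rangle\lesssim1$ uniformly in $x\in NI$.

\lead{Proof.} Property 1 is controlled by (\ref{local}). The count in property 2
is at most $2\rho\Ima s(x+i\rho)$, and at most $N$. Summing the errors in
(\ref{local}) over dyadic $\rho$ shows that the best constant $\Lambda_1$ in
property 2 has bounded moments.

If no level lies within distance $\rho$ of $x$, then
$\Ima s(x+i\sqrt\rho)\lesssim\Lambda_1/\sqrt\rho$, whereas $\Ima m_{\rm sc}\ge c$
near $I$. This event therefore has probability $O(\rho^{-q})$ for every $q$. Apply
this to $A$ separated intervals. For $2\le\rho\le cN$, property 3 then holds with
$\Lambda=\rho$, except with probability $O(\rho^{-q})$.

By the Cauchy--Schwarz inequality it remains to bound each moment of $\Lambda$ by
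some power of $N$. If no $A$ of the $\lambda_j$ are $\epsilon$-separated, then at
least $N/A$ of them lie in an interval of length $2\epsilon$. The product in
(\ref{gas}) bounds the probability of this by $(C\epsilon^c)^{N^2}$, because the
normalising integral is at least $e^{-CN^2}$. Together with the Gamma law of
$\sum_j\lambda_j^2$, this gives the required bound. \hfill$\square$

\medskip
The definition gives $\Lambda(x')\lesssim(1+|x-x'|)^2\Lambda(x)$. A union bound
over integer $x$ therefore shows that, for each $\epsilon>0$,
\begin{equation}\label{good}
\sup_{x\in NI}\Lambda(x)\le N^\epsilon\quad\text{with probability tending to one.}
\end{equation}
For $z\in\cS$ let $\theta_j(z)=|x_j-z|^{-1}+N^{-1}$. Summation over dyadic shells
gives
\begin{equation}\label{sums}
\sum_j\theta_j(z)\lesssim\Lambda\ln N,\qquad
\sum_j\theta_j(z)\theta_j(z')\lesssim\Lambda\,\frac{\ln(2+|z-z'|)}{1+|z-z'|}.
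\end{equation}
Here and below $\Lambda$ is the largest value of $\Lambda(\Rea z)$ at the points
involved. We also write $G_j(x)=(x_j-x-i)^{-1}$.

A {\em group} is a finite sequence $(z_1,\dots,z_l)$ in $\cS$, with repetitions
allowed. Its {\em data} are the divided differences
$D_n=F[z_1,\dots,z_n]$, $1\le n\le l$. Consider groups labelled by $\sigma$, with
$p$ points in all. Suppose that they have diameters at most $R^2$ and mutual
distances $d_{\sigma\sigma'}\ge R$. Here $R\ge R_0$ for a large constant $R_0$, and
$R=R_0$ unless stated otherwise. Let $P(D)$ be the joint density of all their data
at fixed levels. Its connected part is
\[
P^{\rm c}=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}P_B ,
\]
where $\pi$ runs over partitions of the set of groups and the $P_B$ are marginal
densities. We abbreviate
\[
\Xi=(R\Lambda)^C,\qquad \cM=\Xi\,e^{-|D|/\Xi}.
\]
The exponent $C$ may grow from line to line. It depends on $p$, but not on $A$ or
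on the exponent $\eta$ below.

\lead{Lemma 2.} Let $A$ and $R_0$ be large enough, depending on $p$.

(i) The density $P$ and its first derivatives in $D$ and in the points are
$O(\cM)$. Also $|\partial P/\partial x_j|\lesssim\cM\sum_n|x_j-z_n|^{-2}$.

(ii) For two groups at distance $d\ge R=R_0$,
\begin{equation}\label{two}
P^{\rm c}=\sum_jP_j^{(1)}P_j^{(2)}+O(\cM\,d^{-3/2}).
\end{equation}
Each factor $P_j$ is a real function of one group and its data. With
$x=\Rea z_1$, it satisfies
\begin{equation}\label{Pj}
P_j=\alpha\,G_j(x)+O\big(\cM\,(|G_j(x)|^2+N^{-1})\big),\qquad|\alpha|\lesssim\cM ,
\end{equation}
where $\alpha$ does not depend on $j$.

(iii) Let $R=N^\eta$. If $A$ is large and $\Lambda\le N^\epsilon$ with $\epsilon$
small, both depending on $\eta$ and $p$, then
\begin{equation}\label{tree}
|P^{\rm c}|\lesssim\cM\sum_{\rm trees}\ \prod_{{\rm edges}\ \sigma\sigma'}
d_{\sigma\sigma'}^{-1},
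\end{equation}
where the sum is over spanning trees on the set of groups.

\lead{Proof.} For a given group let $e_n(x)=\prod_{n'\le n}(x-z_{n'})^{-1}$. Then
$D_n=\sum_jw_je_n(x_j)$, except that the constant $-i/\gamma N$ must be added to
$e_1$. For $k\in\mathbb C^p=\mathbb R^{2p}$ let
$f_\sigma=\sum_n\bar k_{\sigma n}e_{\sigma n}$. Let $h_\sigma$ be $\Rea f_\sigma$
plus the contribution of that constant, and let $h=\sum_\sigma h_\sigma$. The
characteristic function of $D$ is
\begin{equation}
\chi(k)=\exp\sum_j\cL\big(h(x_j)\big),\qquad\cL(u)=-a\ln(1-iu/a).
\end{equation}

Put $\|k\|^2=\sum_\sigma\|f_\sigma\|^2$, with norms in $L^2(\mathbb R)$. Expand
$f_\sigma$ in the orthonormal Takenaka--Malmquist functions
\[
\frac{(\Ima z_n/\pi)^{1/2}}{x-z_n}\prod_{n'<n}\frac{x-\bar z_{n'}}{x-z_{n'}} .
\]
This gives
\begin{equation}\label{point}
|f_\sigma(x)|\lesssim\|f_\sigma\|\sum_n|x-z_{\sigma n}|^{-1}.
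\end{equation}
Letting $x\to\infty$ shows that $|k_{\sigma1}|\lesssim\|f_\sigma\|$. So the
constant in $h_\sigma$ is $O(\|k\|/N)$, and
$|h_\sigma(x_j)|\lesssim\|k\|\theta_j^\sigma$, where $\theta_j^\sigma$ is the
maximum of $\theta_j$ over the group. We also have
$R^{-C}|k|\lesssim\|k\|\lesssim|k|$. For the lower bound, the $\bar k_{\sigma n}$
are Newton coefficients of the numerator of $f_\sigma$, and this polynomial is
controlled by its values on a unit interval near the group.

By (\ref{point}), different $f_\sigma$ are orthogonal up to a relative error
$O(R^{-1}\ln R)$. All poles of $f=\sum_\sigma f_\sigma$ lie in the upper
half-plane, so $\|\Rea f\|^2=\|f\|^2/2\ge\|k\|^2/4$. The part of this integral
coming from distances larger than $L$ from all the points is $O(\|k\|^2/L)$. Hence
$|h(x_0)|\ge c\|k\|$ at some real $x_0$ within a bounded distance of one of the
points.

The rational function $h$ has at most $2p$ zeros and $2p$ poles. The poles are at
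distance at least $\min J$ from the real axis. Of the $A$ separated levels near
$x_0$, at least $A-2p$ are at distance at least $1/2\Lambda$ from every zero.
Comparing $h(x_j)$ with $h(x_0)$ factor by factor gives
$|h(x_j)|\ge\Lambda^{-C}\|k\|$ at these levels.

Now add to $k\in\mathbb R^{2p}$ an imaginary part $k'$ with $|k'|=c/\Lambda$, and
extend $h$ complex-linearly. Then $|\Ima h|\le a/2$, and properties 1 and 2 give
$|\sum_j\Ima h(x_j)|+\sum_j(\Ima h(x_j))^2\lesssim1$. Consequently
\begin{equation}\label{decay}
|\chi(k+ik')|\lesssim\big(1+\|k\|/\Lambda^C\big)^{-a(A-2p)}.
\end{equation}
The function $\chi(k+ik')$ is the Fourier transform of $e^{-k'\cdot D}P$.
Inversion, with $k'$ antiparallel to $D$, gives $P\lesssim\cM$. A derivative in
$D$, $z_n$ or $x_j$ multiplies the integrand by $O(1+|k|)$ times $1$, $\Lambda$ or
$\sum_n|x_j-z_n|^{-2}$, respectively. This proves (i). We use the same imaginary
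part in the other two inversions.

For (ii) put $\tau_j^\sigma=h_\sigma(x_j)/(a-ih_\sigma(x_j))$ and
$\zeta=(1+|k|)^2\Lambda d^{-1}\ln d$. By (\ref{sums}),
$\sum_j|h_1(x_j)h_2(x_j)|\lesssim\zeta$. For small $\zeta$ we expand the identity
$\chi=\chi_1\chi_2\prod_j(1+\tau_j^1\tau_j^2)^{-a}$. This shows that
\[
\chi-\chi_1\chi_2\Big(1-a\sum_j\tau_j^1\tau_j^2\Big)
\]
is at most $C\zeta^2$ times the right side of (\ref{decay}). For $\zeta\ge c$ each
of the three terms obeys this bound separately. Inversion gives (\ref{two}), with
$P_j$ the inverse transform of $i\sqrt a\,\chi_\sigma\tau_j^\sigma$. It is real,
because that function is conjugated under $k\to-k$ for real $k$. Finally,
$\tau_j=h(x_j)/a+O(|h(x_j)|^2)$ for one group. Moreover
$\Rea e_1(x_j)=G_j+O(|G_j|^2)$, while $\Ima e_1(x_j)$ and all other $e_n(x_j)$ are
$O(|G_j|^2)$. This gives (\ref{Pj}).

For (iii), the region $\|k\|>R^{1/3}$ contributes $O(\cM N^{-p})$ by (\ref{decay}),
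applied to each term of $P^{\rm c}$. This suffices because
$d_{\sigma\sigma'}\lesssim N$. In the other region write, for any set $S$ of groups,
\[
\chi_S=\prod_{\sigma\in S}\chi_\sigma\prod_{B\subset S,\ |B|\ge2}e^{I_B},\qquad
I_B=\sum_j\sum_{B'\subset B}(-1)^{|B\setminus B'|}
\cL\Big(\sum_{\sigma\in B'}h_\sigma(x_j)\Big).
\]
The derivatives of $\cL$ are bounded for $|\Ima u|\le a/2$, so
$|I_B|\lesssim\sum_j\prod_{\sigma\in B}|h_\sigma(x_j)|$. If $\sigma$ is the group
of $B$ nearest to $x_j$, then $\theta_j^{\sigma'}\lesssim1/d_{\sigma\sigma'}$ for
the others. By (\ref{sums}),
\[
|I_B|\lesssim R^{|B|/3}\Lambda\ln N\sum_{\sigma\in B}\
\prod_{\sigma'\in B\setminus\sigma}d_{\sigma\sigma'}^{-1}\lesssim1 .
\]
By the Mayer expansion, the transform of $P^{\rm c}$ is $\prod_\sigma\chi_\sigma$
times the sum of $\prod_B(e^{I_B}-1)$ over families of sets $B$ that connect all
the groups. In the last bound each $B$ contributes a star. The union of these
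stars contains a spanning tree, and (\ref{tree}) follows. \hfill$\square$

\medskip
Correlations that decay as $1/d$ could themselves produce a variance of order
$N\ln N$. The next lemma shows that they do not. Consider groups with a fixed
number of points and bounded diameter. Write $x=\Rea z_1$, and let $\Omega$
consist of the offsets $z_n-x$ and the data $D$. Call a measure {\em admissible} if
\[
d\mu=\psi(x/N,\Omega)\,dx\,d\mu_0(\Omega),\qquad x\in NI .
\]
Here $\psi$ and its derivative in the first argument are bounded, and
$\mu_0\ge0$ satisfies $\int e^{-|D|/L}d\mu_0\lesssim L^C$ for $L\ge1$. Dependence
on $N$ and on other parameters is allowed if these bounds are uniform.

\lead{Lemma 3.} Let $\mu$ be admissible.

(i) The variance of $K=\int P\,d\mu$ over the levels is $O(N)$.

(ii) The integral $\iint P^{\rm c}\,d\mu\,d\bar\mu$, taken over pairs of groups at
distance at least $R_0$, has mean absolute value $O(N)$.

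\lead{Proof.} (i) The ordered levels $x_j$ have density proportional to $e^{-U}$
on a convex set, where
\[
U''[u]=\frac{\beta}{2N}\sum_ju_j^2+\beta\sum_{j<l}\frac{(u_j-u_l)^2}{(x_j-x_l)^2}.
\]
The Brascamp--Lieb inequality~\cite{BL}, applied to the real and imaginary parts,
gives $\Var K\lesssim\langle\sup_u|u\cdot\nabla K|^2/U''[u]\rangle$. For
$u\in\mathbb R^N$ define the local mean
$\tilde u(x)=\sum_ju_j|G_j|^2/\sum_j|G_j|^2$. The density $P$ is unchanged by a
common real translation of the levels and the group. Therefore
\[
u\cdot\nabla P=\sum_j(u_j-\tilde u)\,\partial_{x_j}P-\tilde u\,\partial_xP .
\]
Integrate the last term by parts in $x$. We use $|\tilde u|\le|u|$,
$\sum_j|G_j|^2\ge(1+\Lambda^2)^{-1}$ and
$|\tilde u'|\le\sum_j|u_j-\tilde u||G_j|^2/\sum_j|G_j|^2$. Lemma 2(i) gives
\[
|u\cdot\nabla K|\lesssim\int_{NI}\Xi\sum_{j,l}|u_j-u_l|\,|G_jG_l|^2\,dx
+|u|\Big(\frac1N\int_{NI}\Xi\,dx+\sum_{x\in\partial(NI)}\Xi\Big).
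\]
Now $\int_{\mathbb R}|G_jG_l|^2dx=2\pi/((x_j-x_l)^2+4)$. By the Cauchy--Schwarz
inequality, the square of the first term is $O(U''[u]\int\Xi\,dx)$. In the second
term use $|u|^2\lesssim NU''[u]$. Lemma 1 completes the proof of (i).

(ii) The error in (\ref{two}) is integrable in $d$, so it contributes $O(N)$ in
mean. In the main term we may restore the pairs at distance less than $R_0$ at the
same cost, since $\sum_j|P_j|^2\lesssim\Lambda\cM^2$. We are left with
$\sum_j|\int P_j\,d\mu|^2$. The remainder in (\ref{Pj}) contributes
$O(\int\Xi\,dx)$ by the Cauchy--Schwarz inequality. Let $\alpha(x)=O(\Xi)$ now
denote the coefficient in (\ref{Pj}) integrated against $\psi\,d\mu_0$. Partial
fractions give
\[
\sum_j\Big|\int\alpha\,G_j\,dx\Big|^2
=\iint\alpha(x)\overline{\alpha(x')}\,
\frac{s(x+i)-\overline{s(x'+i)}}{x-x'+2i}\,dx\,dx' .
\]
Convolution with $(x+2i)^{-1}$ is bounded on $L^2(\mathbb R)$, as its Fourier
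multiplier is bounded. Since $|s(x+i)|\le\Lambda(x)$, this expression is also
$O(\int\Xi\,dx)$. \hfill$\square$

\medskip
We next write the Kac--Rice formula in a form that stays regular when zeros
approach each other. Given distinct $z_1,\dots,z_l$, use the group
$(z_1,\dots,z_l,z_1,\dots,z_l)$ and write its data as $(D',r)$ with
$D',r\in\mathbb C^l$. The function $F$ vanishes at all the $z_n$ exactly when
$D'=0$. In that case Newton's interpolation formula gives
\begin{equation}\label{newton}
F'(z_n)=r(z_n)\prod_{n'\ne n}(z_n-z_{n'}),\qquad
r(z)=\sum_{n=1}^lr_n\prod_{n'<n}(z-z_{n'}).
\end{equation}
Let $V=\prod_{n<n'}(z_n-z_{n'})$. For a function $\mathcal G$ of $l$ zeros and of
the derivatives at them, either non-negative or integrable,
\begin{equation}\label{KR}
\E\sum_{\text{distinct zeros}}\mathcal G
=\int\mathcal G\;|V|^2\prod_{n=1}^l|r(z_n)|^2\,P(0,r)\,d^{2l}z\,d^{2l}r .
\end{equation}
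To check this, first let $\mathcal G$ be continuous with compact support away from
the diagonals. Average the sum over solutions of $F(z_n)=\zeta_n$ over small
$\zeta_n$. The area formula gives the weight
$\prod_n|F'(z_n)|^2$, which equals $|V|^4\prod_n|r(z_n)|^2$ at $D'=0$. Passing
from the values of $F$ to $D'$ gives $|V|^{-2}$. We may let $\zeta_n\to0$, because
$P$ is continuous and each equation has at most $N$ solutions. This identifies the
two measures in (\ref{KR}). For zeros in several separated regions, the same
formula holds with one weight for each region and the joint density $P$.

\lead{The averages in (a).} Move the origin to $NE$. By the theorem of Valk\'o and
Vir\'ag~\cite{VV}, the levels converge in law to the stationary
$\mathrm{Sine}_\beta$ process, scaled to density $\nu(E)$. Write
\[
F(z)=\sum_j\Big(\frac{w_j}{x_j-z}-\frac1{x_j-i\rho}\Big)+s(i\rho)-\frac{iW}\gamma .
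\]
For bounded $z$ and $L\gg\rho\ge1$, the terms with $|x_j|>L$ sum to
$O(L^{-1/2}+\rho/L)$ in $L^2$, by Lemma 1. By (\ref{local}),
$s(i\rho)=m_{\rm sc}(E+i0)+O(1/\rho)+o(1)$ in $L^2$. The higher divided
differences are absolutely convergent sums with tails $O(\Lambda/L)$. Let $N$, $L$
and $\rho$ tend to infinity in this order. The data of any fixed group then
converge in law to those of
\begin{equation}
F_\infty(z)=\lim_{\rho\to\infty}\lim_{L\to\infty}\sum_{|x_j|\le L}
\Big(\frac{w_j}{x_j-z}-\frac1{x_j-i\rho}\Big)+m_{\rm sc}(E+i0)-\frac i\gamma ,
\end{equation}
where the $x_j$ now form the limiting process. Limits of this kind were studied in
Ref.~\onlinecite{AW}.

By Lemmas 1 and 2(i), the densities $\langle P\rangle$ are equicontinuous and decay
faster than any power of $|D|$, uniformly in $N$. Hence they converge pointwise to
continuous densities $P^\infty$ of the data of $F_\infty$. We indicate the group by
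a subscript. With $z=iy$ and $z'=\omega+iy'$, set
\begin{equation}\label{limits}
\begin{gathered}
O_1=b(z)\,P^\infty_{(z)}(0),\qquad
\Theta=\frac\pi2\,b(z)^2P^\infty_{(z,z)}(0,0),\\
O_2=\frac{4}{\gamma^2(z-\bar z')^2}\int\overline{r(z)}\,r(z')\,
P^\infty_{(z,z',z,z')}(0,r)\,d^4r .
\end{gathered}
\end{equation}
Insert (\ref{Q}) into (\ref{KR}) with $l=1,2$. This gives
$\langle|Z_i|\rangle=O(N)$, and dominated convergence gives the limits of the
averages in (a). For $l=1$, the substitution $Q=b/|r_1|^2$ gives the tail
$2\Theta Q^{-3}$ quoted earlier. Lemma 3(i) also shows that
\begin{equation}\label{Sigma}
\Sigma_N:=\frac\pi2\int_\cS\varphi^2b^2P_{(z,z)}(0,0)\,d^2z
\quad\text{satisfies}\quad
\frac{\Sigma_N}N\longrightarrow\int\varphi^2\Theta\quad\text{in }L^2 .
\end{equation}

We check that $\Theta>0$. A fixed interval contains at least $n$ points of
$\mathrm{Sine}_\beta$ with probability
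$\exp(-\frac\beta2n^2\ln n+O(n^2))$, which is positive~\cite{HV}. By stationarity,
there are points in both $(-y,0)$ and $(0,y)$ with positive probability. Fix such a
configuration and put $\mathbf e_j=((x_j-z)^{-1},(x_j-z)^{-2})\in\mathbb C^2$.

The closed cone generated by the $\mathbf e_j$ contains the line
$\mathbb R\times\{0\}$, since $x_j\mathbf e_j\to(1,0)$ as $x_j\to\pm\infty$. Modulo
this line, $\mathbf e_j$ is a positive multiple of $(iy,(x_j-\bar z)/(x_j-z))$. The
second entries lie on the unit circle. Those of the two chosen points and of a
distant point span a triangle with $0$ in its interior. Thus $(i/\gamma,0)$ is
interior to the closed cone, and hence to the cone of finitely many $\mathbf e_j$.
The corresponding finite sum $\sum w_j\mathbf e_j$ has a density bounded below near
$(i/\gamma,0)$.

The remainder of $(F_\infty(z),F_\infty'(z))$ is independent of this sum. Modulo the
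line, it equals $(-i/\gamma,0)$ plus the convergent sum of the other
$w_j\mathbf e_j$, which is arbitrarily small with positive probability. Its support
is closed and stable under adding positive multiples of these $\mathbf e_j$. It is
therefore stable under translation along the line, and so contains $(-i/\gamma,0)$.
The conditional density of $(F_\infty,F'_\infty)$ is thus bounded below near the
origin. Fatou's lemma on small balls gives $P^\infty_{(z,z)}(0,0)>0$.

\lead{The variance of the truncated sums.} For $0\le T_1<T_2$ and
$1\le T_2<\infty$, let $Z(T_1,T_2)$ be the part of $Z_1$ with $T_1<Q_n\le T_2$. Put
$\ell=\ln\big(T_2/\max(1,T_1)\big)$. We claim that, uniformly in $T_1$ and $T_2$,
\begin{equation}\label{var}
\big\langle\,|\Var_wZ(T_1,T_2)-4\ell\,\Sigma_N|\,\big\rangle\lesssim N .
\end{equation}
By (\ref{KR}), $\E Z(T_1,T_2)=\int P\,d\mu$ for groups $(z,z)$, with the admissible
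measure
\[
d\mu=\varphi b\,\mathbf 1\{T_1<b/|r_1|^2\le T_2\}\,\delta_0(dD_1)\,d^2r_1\,d^2z .
\]
Pairs of points at distance at least $R_0$ contribute $O(N)$ to the variance in
mean, by Lemma 3(ii). So does the product of the means over closer pairs. Two terms
remain.

The first comes from equal indices. By Lemma 2(i) it is
\[
\int_\cS d^2z\,\varphi^2b^2\int_{T_1<b/|r_1|^2\le T_2}
P_{(z,z)}(0,r_1)\frac{d^2r_1}{|r_1|^2}
=2\ell\,\Sigma_N+O\Big(\int\Xi\,dx\Big).
\]
The second comes from distinct zeros $z$ and $z'=z-\delta$ in $\cS$ with
$|\delta|<R_0$. It is
\begin{equation}\label{pair}
\int d^2z\int d^4r\int\frac{d^2\delta}{|\delta|^2}\,(\varphi b)(z)\,(\varphi b)(z')\,
P_{(z,z',z,z')}(0,r)\,\mathbf 1\{T_1<Q,Q'\le T_2\},
\end{equation}
where $Q=b(z)/|\delta r_1|^2$ and $Q'=b(z')/|\delta(r_1-\delta r_2)|^2$.

We may set $z'=z$ in $\varphi b$ and in $P$, since the error $O(\cM|\delta|)$ is
integrable against $|\delta|^{-2}$. Next restrict the integral to
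$|\delta|\le\delta_0:=c\min\{1,|r_1/r_2|,\operatorname{dist}(z,\partial\cS)\}$.
This changes the integral of $|\delta|^{-2}$ by $O(1+|\ln\delta_0|)$. In the
restricted region $Q'/Q\in[\frac12,2]$. Dropping the condition on $Q'$ then affects
only two annuli of bounded modulus. The $\delta$-integral is therefore
\[
\pi\ell+O\big(1+|\ln\delta_0|+|\ln|r_1||\big).
\]
The error, integrated against $\cM$, has mean $O(N)$. Since
$\int P_{(z,z,z,z)}(0,r)\,d^4r=P_{(z,z)}(0,0)$, the term (\ref{pair}) contributes
another $2\ell\,\Sigma_N$. This proves (\ref{var}).

\lead{The higher cumulants.} Fix $p\ge3$ and a small $\eta>0$. Let $R=N^\eta$ and
$1\le T\le N$, and work on the event (\ref{good}). Cut $\cS$ into columns of width
$R$, the last possibly shorter. Write $Z(0,T)=\sum_i\xi_i$, where $\xi_i$ is the
contribution of column $i$. A $p$-tuple of columns splits into maximal {\em runs}
of equal or adjacent columns. The runs have diameter at most $R^2$ and mutual
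distances at least $R$.

Let $M_1,\dots,M_q$ be monomials in the $\xi_i$ that belong to distinct runs.
Expand them as sums over distinct zeros. Their joint cumulant is given by
(\ref{KR}) with $P^{\rm c}$ in place of $P$. Lemma 2(iii) yields
\begin{equation}\label{mono}
|\kappa(M_1,\dots,M_q)|\lesssim R^C\prod_\sigma\mathcal B(M_\sigma)
\sum_{\rm trees}\prod d_{\sigma\sigma'}^{-1}.
\end{equation}
Here $d_{\sigma\sigma'}$ is the distance between runs. The quantity
$\mathcal B(M)$ is the sum of the integrals (\ref{KR}) for $M$, with absolute values
taken and $P$ replaced by $e^{-|r|/R^C}$.

For $l$ points in one run and each $n\le l$,
\begin{equation}\label{basic}
\int\big(1+Q_n^{2-\eta}\big)\,|V|^2\prod_{n'}|r(z_{n'})|^2\,
e^{-|r|/R^C}\,d^{2l}z\,d^{2l}r\lesssim R^{C}.
\end{equation}
Indeed, by (\ref{newton}) the only singular factors are $|r(z_n)|^{-2+2\eta}$ and
$|z_n-z_{n'}|^{-2+2\eta}$ for $n'\ne n$. Each is locally integrable. Their
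arguments become independent integration variables when $r_1$ is replaced by
$r(z_n)$.

If all $Q_n\le T$, a product of $m$ of them is at most a constant times
$T^{(m-2)_++\eta}\sum_n(1+Q_n^{2-\eta})$. Since $T^\eta\le R$, a monomial of degree
$m$ has $\mathcal B(M)\lesssim R^CT^{(m-2)_+}$.

Express $\kappa(\xi_{i_1},\dots,\xi_{i_p})$ through moments, and each moment through
joint cumulants of monomials from distinct runs. The result is a linear combination
of products of the cumulants (\ref{mono}). Its coefficients are bounded, and each
product uses each of the $p$ factors once. Only products that link all the runs
occur. To see this, set to zero all cumulants that link some proper subset of the
runs with its complement. This is formal independence, so the polynomial must then
vanish identically.

Every remaining product thus contains a spanning tree on the runs, and its power of
$T$ is at most $p-2$. Summing a tree over the positions of the runs gives
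$O(N\ln^pN)$. We conclude that
\begin{equation}\label{cum}
|\kappa_p(Z(0,T))|\lesssim N^{1+C\eta}\,T^{p-2},
\end{equation}
with $C$ independent of $\eta$.

\lead{Proof of (b), and completion of (a).} Fix a small $\varepsilon>0$ and put
$T=N^{1/2-\varepsilon}$. By (\ref{Sigma}) and (\ref{var}),
$\Var_wZ(0,T)/(N\ln N)$ tends in probability to
$2(1-2\varepsilon)\int\varphi^2\Theta$. For each $p\ge3$ choose
$\eta<\varepsilon/C$ in (\ref{cum}). Then $N^{-p/2}\kappa_p(Z(0,T))\to0$ in
probability. Apply the method of moments along subsequences on which all these
limits hold almost surely. It shows that $(Z(0,T)-\E Z(0,T))/\sqrt{N\ln N}$ is
asymptotically Gaussian with the variance just found.

The rest of $Z_1-\langle Z_1\rangle$ has three parts. First, by (\ref{var}),
$Z(T,\sqrt N)-\E Z(T,\sqrt N)$ has mean square $O(\varepsilon N\ln N+N)$. Second,
the terms with $Q_n>\sqrt N$, centred at fixed levels, have mean absolute sum
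\[
\lesssim\int_\cS d^2z\int_{|r_1|^2<b/\sqrt N}\langle P(0,r_1)\rangle\,d^2r_1
\lesssim\sqrt N .
\]
Third, $\E Z_1-\langle Z_1\rangle$ has mean square $O(N)$ by Lemma 3(i). Letting
$N\to\infty$ and then $\varepsilon\to0$ proves (\ref{clt}).

Now suppose $\varphi(E,y)=\Phi(E,0,y,y)$, so that $Z_1+Z_2=\sum_{m,n}\Phi\,Q_{mn}$.
For smooth $\psi$ with compact support in the upper half-plane, the Cauchy--Pompeiu
formula reads $\sum_n\psi(z_n)/F'(z_n)=-\pi^{-1}\int(\partial_{\bar z}\psi)F^{-1}d^2z$.
Applied in both variables, it gives
\begin{equation}\label{pomp}
Z_1+Z_2=-\frac4{\pi^2\gamma^2}\iint
\partial_{\bar z}\partial_{z'}\Big[\frac{\Phi}{(z-\bar z')^2}\Big]
\frac{d^2z\,d^2z'}{F(z)\overline{F(z')}},
\end{equation}
with $\Phi$ evaluated at $(\Rea z/N,\Rea(z'-z),\Ima z,\Ima z')$. For the group
$(z,z')$ we have $F(z)=D_1$ and $F(z')=D_1+(z'-z)D_2$. Moreover
\[
\int\frac{e^{-|D|/L}\,d^4D}{|D_1|\,|D_1+(z'-z)D_2|}\lesssim\frac{L^C}{|z-z'|}.
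\]
So (\ref{pomp}) defines an admissible measure. Lemma 3 bounds both the variance of
$\E(Z_1+Z_2)$ and the contribution of distant groups to $\Var_w(Z_1+Z_2)$.

For nearby groups it remains to integrate $\E\prod_{n=1}^4|F(z_n)|^{-1}$ over four
points at bounded distances. For three such points, integrate successively over
$D_3$, $D_2$ and $D_1$ using Lemma 2(i). This gives
$\E\prod_{n=1}^3|F(z_n)|^{-4/3}\lesssim\Xi\,|V(z_1,z_2,z_3)|^{-4/3}$. H\"older's
inequality over the four triples then gives
\[
\E\prod_{n=1}^4|F(z_n)|^{-1}\lesssim\Xi\,|V(z_1,\dots,z_4)|^{-2/3}
\le\Xi\sum_n\prod_{n'\ne n}|z_n-z_{n'}|^{-4/3},
\]
which is locally integrable. Hence $Z_1+Z_2$ has total variance $O(N)$. This
completes (b). The convergence in probability in (a) follows from (b) and the
convergence of the averages.

\lead{Proof of (c).} Let $T=t\sqrt N$ and $\lambda_*=\Theta_*/t^2$. Let $\xi_i$ now
count the zeros in column $i$ with $Q_n>T$, and let $\xi=\sum_i\xi_i$. We use the
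same expansion of $\kappa_p(\xi)$, for any $p\ge1$. Since
$\mathbf 1\{Q_n>T\}\le(Q_n/T)^{2-\eta}$, Eq.~(\ref{basic}) gives
$\mathcal B(M)\lesssim R^C/N$ for every monomial. The terms with two or more
monomials therefore sum to $O(R^C/N)$. Up to this error, $\kappa_p(\xi)$ is the
expected number of $p$-tuples of counted zeros, repetitions allowed, whose columns
form one run.

Tuples with at least three distinct zeros are negligible. Let
$V_3=V(z_1,z_2,z_3)$. By (\ref{newton}) and the constraints
$|F'(z_n)|^2\lesssim1/T$, the weight in (\ref{KR}) is at most $R^C(1+|r|)^C$ times
\[
\min\big(|V_3|^2,\;T^{-3}|V_3|^{-2}\big)\le T^{-9/4}|V_3|^{-1}
\le T^{-9/4}\sum_{n\le3}\ \prod_{n'\le3,\,n'\ne n}|z_n-z_{n'}|^{-3/2}.
\]
These tuples contribute $O(NR^CT^{-9/4})=O(N^{-1/8+C\eta})$.

The expected number of single counted zeros is
\[
\int_\cS d^2z\int_{|r_1|^2<b/T}|r_1|^2P(0,r_1)\,d^2r_1
=\frac{\pi}{2T^2}\int_\cS b^2P_{(z,z)}(0,0)\,d^2z
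+O\Big(T^{-5/2}\int\Xi\,dx\Big).
\]
It tends to $\lambda_*$ in $L^1$, by (\ref{Sigma}) with $\varphi=1$.

Ordered pairs in one run at distance at least $R_0$ contribute $O(NR^CT^{-4})$, by
Lemma 2(i) for two groups. In the notation of (\ref{pair}), the closer pairs
contribute
\[
\int d^2z\int d^4r\int d^2\delta\;|\delta|^2|r_1|^2|r_1-\delta r_2|^2\,
P_{(z,z',z,z')}(0,r)\,\mathbf 1\{Q,Q'>T\}.
\]
The condition on $Q'$ bounds the integrand by $C\cM|r_1|^2/T$. The condition on $Q$
confines $\delta$ to a disc of area $\pi b/(T|r_1|^2)$. So $T^2$ times the
$\delta$-integral is $O(\cM)$ for all $r$. For fixed $r$ with $r_1\ne0$, and $z$ away
from $\partial\cS$, this disc shrinks to a point. The same quantity then differs
from $\frac\pi2b^2P_{(z,z,z,z)}(0,r)$ by at most $\cM$ times a deterministic factor
that tends to zero. By Lemma 1 and dominated convergence, the expected number of
ordered pairs also tends to $\lambda_*$.

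Each unordered pair is the range of $2^p-2$ tuples. Taking $\eta$ small, we obtain
\[
\kappa_p(\xi)\longrightarrow\lambda_*+(2^{p-1}-1)\lambda_*=2^p\,\frac{\lambda_*}2
\]
in probability. These are the cumulants of twice a Poisson variable of mean
$\lambda_*/2$, and that law is determined by its moments. Finally, $W\to1$ in
probability, and the mean number of zeros with $|Q_n/\sqrt N-t|<\varepsilon$ is
$O(\varepsilon)+o(1)$. So $Q_n$ may be replaced by $\cO_{nn}$, and the theorem is
proved. \hfill$\square$

\medskip
To summarise, in the one-channel Gaussian model both overlap correlators can be
recovered from the bulk resonances of a single sample, for any Dyson index. One
function $\Theta$ governs the Gaussian error of this measurement and the law of the
largest Petermann factor. The proof keeps the scaled widths in a compact subset of
$(0,\infty)$, so it says nothing about the narrowest and the broadest resonances.
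Removing this restriction, and establishing the same fluctuation laws for several
channels and for non-Gaussian Hamiltonians, are natural next problems.

\end{document}
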